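# Finite Groundings of Zhang's Action Languages Can Need Quadruply Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's action languages $\mathcal{AT}^0$, $\mathcal{AT}^1$ and $\mathcal{AT}^2$ take their meaning from prioritized logic programs over an infinite tree of situations. To compute with them, he suggested grounding the program over finitely many situations. We determine how far such a grounding may have to go.

In each language we construct descriptions of size $O(n)$, with two actions and one defeasible constraint, that do not entail a certain query about the first action. Their groundings wrongly entail the query at every positive depth up to a threshold above $2^{2^{2^{2^n}}}$, and are right at every greater depth. Four exponentials is optimal. Under the built-in priorities, the answers at successive depths are ultimately periodic, with preperiod and period at most quadruply exponential in $O(n)$ for $\mathcal{AT}^0$ and in $O(n\log n)$ for the other two languages. Deciding whether some depth refutes a query is 3EXPSPACE-complete. In contrast, exponential depth always suffices for $\mathcal{AT}^0$ descriptions without defeasible constraints.

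## 1 Introduction

An action theory describes infinitely many situations, while an answer set solver handles finitely many. The usual remedy is to cut the theory off at a horizon. This becomes delicate when defaults have priorities, because the cut can change which defaults prevail.

Zhang (2003a) introduced three languages for defeasible constraints, observations and effects, and interpreted them by prioritized logic programs. His concluding section proposes to keep these programs finite by restricting the situations substituted for variables, and illustrates the proposal with four situations. It leaves open how many are needed in general.

Consider the following Two-Lamps domain.

> **initially** $Left$, **initially** $Right$, **initially** $Relay$,
> $Dim$ **causes** $Low$,
> $\neg Low$ **is caused if** $Left, Right$,
> $\neg Left$ **is caused if** $Low, Relay, Right$,
> $\neg Right$ **is caused if** $Low, Relay, Left$,
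> $\neg Relay$ **is caused if** $Low$ **with absence** $Relay$,
> $Dim$ **causes** $\neg Low$ **if** $\neg Relay, Left$.

The lamps cannot both be lit on low power, and a working relay turns one of them off. So $Dim$ has two outcomes, one for each lamp.

Zhang's semantics deletes an inertia rule when every answer set of the remaining program defeats it. Deleting the rule for $Right$ creates a new outcome, in which the relay has failed, $Left$ holds and $Right$ is unknown. This outcome does not defeat the rule. If only one action is grounded, the rule therefore stays, as does the rule for $Left$, and both original outcomes survive.

Now ground a second action. The last proposition makes $Dim$ impossible in the new outcome, so that outcome disappears. The rule for $Right$ is deleted, and $Left$ **after** $Dim$ is concluded. A conclusion about the first action thus depends on the future of a state that cannot occur.

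We determine how strong this effect can be. Write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. In all three languages, with two actions and one defeasible constraint, we obtain the following.

- For some descriptions of size $O(n)$, the groundings converge to the right answer, but only beyond depth $\exp_4(n)$ (Theorem 4).
- For others of size $O(n)$, right finite groundings exist, but each has at least $\exp_4(n)$ situations, whatever its shape (Theorem 3).
- Deciding whether some depth refutes a query is 3EXPSPACE-complete (Theorem 5).
- The depths giving the right answer can form any ultimately periodic set, including the empty set (Theorem 6).

Theorem 1 gives upper bounds with the same number of exponentials. Throughout, we use the priorities built into the languages, without domain-dependent preferences.

Section 2 recalls the formalism. Section 3 defines finite groundings and states the upper bounds. Section 4 represents tilings by action domains, and Section 5 derives the lower bounds. Section 6 compares earlier work and Section 7 concludes. Appendix A lists the additional rules of $\mathcal{AT}^1$ and $\mathcal{AT}^2$, and Appendix B contains the proofs.

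## 2 Prioritized Logic Programs and Action Languages: An Overview

### 2.1 Prioritized logic programs

We use ground extended logic programs (Gelfond and Lifschitz 1991). A set $S$ of literals *defeats* a rule whose body contains $not\ L$ for some $L\in S$. The program $\Pi^S$ results from $\Pi$ by deleting the rules defeated by $S$ and then all remaining $not$-conditions. The set $S$ is an *answer set* of $\Pi$ if it is the least set closed under $\Pi^S$, an inconsistent set being replaced by the set of all literals.

A *prioritized logic program* (PLP) adds a strict partial order $<$ on rules. Here $r<r'$ means that $r$ is preferred to $r'$.

**Definition 1** (Zhang and Foo 1997; Zhang 2003a). A non-empty set $E\subseteq\Pi$ is *removable* from $\Pi$ if $\Pi-E$ has an answer set and each of its answer sets defeats every rule of $E$. An *elimination step* deletes a removable set $E$ such that

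- (a) some rule of the current program is preferred to all rules of $E$, and
- (b) no rule of $E$ is preferred to all rules of a removable set.

A *reduct* is the result of a finite or infinite sequence of steps, provided no further step applies to it. The answer sets of a PLP are those of its reducts.

For infinite programs, our lower bounds only exhibit reducts reached in at most two steps. They therefore do not depend on how infinite sequences are treated.

### 2.2 The action languages

A *fluent expression* $L$ is a fluent or its negation, and $\overline L$ is its complement. A *situation* is a string of actions. An $\mathcal{AT}^0$ description $\mathcal D$ is a finite set of propositions of the forms

> **initially** $L$,
> $L$ **is caused if** $L_1,\dots,L_j$ **with absence** $L_{j+1},\dots,L_k$,
> $a$ **causes** $L$ **if** $L_1,\dots,L_j$.

The second form is a *defeasible constraint* if $k>j$. The *size* of a description is its number of occurrences of names.

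Write $L@w$ for $Holds(f,w)$ or $\neg Holds(f,w)$, according as $L$ is $f$ or $\neg f$. Similarly, $Caused(L,w)$ and $Effect(L,w)$ abbreviate Zhang's atoms $Caused^\pm(f,w)$ and $Effect^\pm(f,w)$. The three kinds of proposition translate into

$$
\begin{aligned}
L@\epsilon&\leftarrow\\
Caused(L,w)&\leftarrow L_1@w,\dots,L_j@w,\ not\ L_{j+1}@w,\dots,not\ L_k@w\\
Effect(L,wa)&\leftarrow L_1@w,\dots,L_j@w.
\end{aligned}
$$

Every translation also contains $L@w\leftarrow Caused(L,w)$, $L@w\leftarrow Effect(L,w)$, and the *inertia rules*

$$\iota(L,wa):\qquad L@wa\leftarrow L@w,\ not\ \overline L@wa .$$

The rules above that mention $Caused$ are the *causal rules*. Each is preferred to every inertia rule.

The languages $\mathcal{AT}^1$ and $\mathcal{AT}^2$ add observations, backward reasoning and abnormal effects (Appendix A).

## 3 Finite Groundings

### 3.1 Scopes and refutation

**Definition 2.** A *scope* is a non-empty prefix-closed set $W$ of situations. Let $\Pi_W$ consist of the ground rules all of whose situations lie in $W$, and let $\mathcal P_W$ be $\Pi_W$ with the inherited order. The scope $W$ *refutes* the query $L$ **after** $w$ if $w\in W$ and some answer set of $\mathcal P_W$ omits $L@w$. The query *fails* if the scope of all situations refutes it.

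We write $W_d$ for the scope of all situations of length at most $d$.

A consistent answer set of the full PLP yields a model in Zhang's sense, by reading off the state at each situation. So a failing query is not entailed by $\mathcal D$. A grounding that entails such a query gives the wrong answer.

### 3.2 Reducts as maximal sets

The eliminable rules form *layers* $K_1\subseteq\dots\subseteq K_t$. In $\mathcal{AT}^0$ the only layer consists of the inertia rules. In $\mathcal{AT}^1$ and $\mathcal{AT}^2$, the layer $K_1$ consists of the observation rules, $K_2$ adds the inertia rules, and $K_3$ adds the causal rules. We omit $K_3$ if no rule of $\Pi_W$ is preferred to the causal rules.

Call $R\subseteq K_t$ *admissible* if $\Pi_W-R$ has a consistent answer set and each of its consistent answer sets defeats every rule of $R$.

**Lemma 1.** *Suppose $\Pi_W$ has a consistent answer set.*

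1. *If $R\subseteq R'$ and $R'$ is admissible, every answer set of $\Pi_W-R'$ is an answer set of $\Pi_W-R$.*
2. *If $R_1\subseteq\dots\subseteq R_t$ and each $R_j$ is a maximal admissible subset of $K_j$, then $\Pi_W-R_t$ is a reduct. For finite $W$, every reduct has this form.*
3. *Let $S$ be a consistent answer set of any program. After all rules defeated by $S$ are deleted, $S$ is the only answer set.*

Part 1 is essentially Proposition 1 of Zhang (2003b).

### 3.3 Upper bounds

Without defeasible constraints, the priority of $\mathcal{AT}^0$ has no effect, and finite grounding behaves as one would expect.

**Proposition 1.** *Let $\mathcal D$ be an $\mathcal{AT}^0$ description with $n$ fluents and no defeasible constraints. If $d\ge |w|+3^n$, then $W_d$ refutes $L$ **after** $w$ if and only if that query fails.*

In general the following holds.

**Theorem 1.** *Let a description of $\mathcal{AT}^i$ and a query $\varphi$ have total size $n$. Put $\ell=n$ if $i=0$, and $\ell=n\log n$ if $i=1,2$.*

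1. *If some finite scope refutes $\varphi$, then one with at most $\exp_4(O(\ell))$ situations does.*
2. *The set $J=\{d: W_d\text{ refutes }\varphi\}$ is ultimately periodic, with preperiod and period at most $\exp_4(O(\ell))$.*
3. *Whether $J$ is non-empty, and whether it is cofinite, can be decided in space $\exp_3(O(\ell))$.*

In particular, if the answers converge at all, they do so by depth $\exp_4(O(\ell))$.

## 4 Representing Tilings by Action Domains

### 4.1 Tilings

Fix $n\ge1$ and put

$$m=2^n,\qquad B=m2^m,\qquad N=2^B\ge\exp_3(n).$$

A *tree* is a non-empty prefix-closed set $T\subseteq\{0,1\}^*$. A *boundary node* is a node lacking at least one child.

**Definition 3.** A *tiling system* consists of a finite set $\Sigma$ of tiles and sets $I,F\subseteq\Sigma$, $H\subseteq\Sigma\times\{0,1\}\times\Sigma$ and $U,V\subseteq\Sigma^2$. A *tiling* of $T$ is a map $X:T\to\Sigma$ satisfying the following, wherever the nodes concerned lie in $T$:

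- $X(\epsilon)\in I$, and $X(w)\in F$ for every boundary node $w$;
- $(X(w),a,X(wa))\in H$ for $a\in\{0,1\}$;
- $(X(w),X(wu))\in U$ if $0<|u|<B$;
- $(X(w),X(wu))\in V$ if $|u|=B$.

**Theorem 2.** *Given a tiling system, $n$ in unary, and $i\in\{0,1,2\}$, one can construct in polynomial time an $\mathcal{AT}^i$ description with actions $0,1$, one defeasible constraint, and size $O(n)+|\Sigma|^{O(1)}$, having the following property. Let $W$ be a scope containing $0$, and let $T=\{w:0w\in W\}$. If $T$ has a tiling, then $W$ refutes $Flag$ **after** $0$. For finite $W$ the converse also holds.*

The construction uses three quantifiers hidden in Definition 1. Deleting inertia rules fixes a labelling $X$. Maximality forces further deletions whenever there is a valid objection $Y$ to $X$. An objection is valid unless some answer set $Z$ of the smaller program exposes an error in it.

### 4.2 The monitor

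The *monitor* is a deterministic device that reads three labellings of $T$, called *tracks*:

- $X(w)$ is a tile;
- $Y(w)$ consists of four bits, $dir$, $gap$, $start$ and $bit$;
- $Z(w)$ is one bit.

We call $Y$ *honest* if $gap(w)=1$ only when $w\,dir(w)\notin T$. The *$Y$-path* is given by $w_0=\epsilon$ and $w_{k+1}=w_k\,dir(w_k)$, for as long as it stays in $T$. The monitor runs down every branch and stops when the branch leaves this path. Once stopped, it never rejects.

Let $w_p$ be the first node of the path with $start=1$, if there is one. Put $\beta_i=bit(w_{p+i})$, and cut $\beta$ into blocks of length $m$. At each node of the path, the monitor performs these steps in order.

1. It rejects if the node is the root and its tile is outside $I$, if the incoming edge violates $H$, or if $gap=1$ and the tile is outside $F$.
2. At $w_{p+i}$ with $i>0$, it examines the pair $(X(w_p),X(w_{p+i}))$. If $\beta_{i-1}$ completes a block of ones, it rejects when the pair is outside $V$ and stops otherwise. If not, it rejects when the pair is outside $U$.
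3. At $w_{p+i}$ with $0\le i<m$, it stops if $\beta_i=1$.
4. Let $q\ge0$ be least with $Z(w_{p+q})=1$. At $w_{p+q}$ it stores a *prediction*, which is $1-\beta_q$ if all earlier bits of the current block are $1$, and $\beta_q$ otherwise. At $w_{p+q+m}$ it stops if $\beta_{q+m}$ differs from the prediction.

Thus $Y$ measures the distance $B$ by writing out an $m$-bit counter, and $Z$ may challenge one bit of that counter.

**Lemma 2.** *$X$ is a tiling if and only if for every honest $Y$ there is a $Z$ on which the monitor never rejects.*

By duplicating tiles, we may assume that $|\Sigma|$ is a power of two and treat tiles as bit strings. The monitor stores two tiles, two $n$-bit counters and a constant number of flags. It is therefore a sequential circuit with $O(n)+|\Sigma|^{O(1)}$ registers and NAND gates.

### 4.3 The domain description

**Circuits.** Registers and gates are fluents. A gate $g=\mathrm{NAND}(f,f')$ is described by

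> $g$ **is caused if** $\neg f$,
> $g$ **is caused if** $\neg f'$,
> $\neg g$ **is caused if** $f,f'$.

Each register $r$ has an initial proposition giving its value. If the gate $g_{r,a}$ computes its next value under action $a$, we add

> $a$ **causes** $r$ **if** $g_{r,a}$,
> $a$ **causes** $\neg r$ **if** $\neg g_{r,a}$.

There are no other effect propositions. A register $First$ is true exactly at the situation $0$.

**Modes.** We adapt the Two-Lamps domain:

> $\neg Left$ **is caused if** $First, Relay, Right$,
> $\neg Right$ **is caused if** $First, Relay, Left$,
> $\neg Relay$ **is caused if** $First$ **with absence** $Relay$,
> $Flag$ **is caused if** $First, Left$,
> $\neg Flag$ **is caused if** $First, Right$,
> $L$ **is caused if** $\neg First$, for $L\in\{Left,Right,Relay,\neg Flag\}$.

The third proposition is our only defeasible constraint. The outcomes at situation $0$ are called *modes*.

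| Mode | Literals at situation $0$ | Active tracks |
|---|---|---|
| plain | $Relay,\ \neg Left,\ Right,\ \neg Flag$ | $X$ |
| objection | $Relay,\ Left,\ \neg Right,\ Flag$ | $X,Y$ |
| audit | $\neg Relay,\ Left,\ Flag$ | $X,Y,Z$ |
| idle | $\neg Relay,\ Right,\ \neg Flag$ | $X$ |

The circuit reads the mode from $Relay$ and $Flag$ at situation $0$ and remembers it afterwards.

**Switches.** A *switch* is a pair of fluents $b,b'$ with an enabling gate $g$ and the propositions

> $\neg b$ **is caused if** $g,b'$,
> $\neg b'$ **is caused if** $g,b$,
> $b$ **is caused if** $\neg g$,
> $b'$ **is caused if** $\neg g$.

Each bit of each track has two switches, one for even and one for odd depths. A switch is enabled when the situation begins with $0$, its track is active, and the depth has its parity. Hence no switch is enabled at $\epsilon$ or at two consecutive situations, and the enabling gates need not read any switch. The value of the track bit at $w\in T$ is the conjunction of its two unprimed fluents at $0w$.

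**Failure.** The circuit runs the monitor from situation $0$. A gate $Fail$ is true in exactly two cases:

- in objection mode, at a situation $0wa$ with $gap(w)=1$ and $dir(w)=a$;
- in audit mode, when the monitor rejects.

We add the proposition $\neg Fail$ **is caused if** $Fail$.

This completes the $\mathcal{AT}^0$ description. For $\mathcal{AT}^1$, replace **initially** $L$ by **initially** $L$ **is observed**. For $\mathcal{AT}^2$, also replace **causes** by **normally causes**.

**Lemma 3.** *For these $\mathcal{AT}^1$ and $\mathcal{AT}^2$ descriptions, deleting the explanation rules and the backward inertia rules from any subprogram of $\Pi_W$ leaves its consistent answer sets unchanged.*

### 4.4 The answer sets

The *control rules* are $\iota(Left,0)$, $\iota(Right,0)$, $\iota(Relay,0)$, and all rules $\iota(b,w)$ and $\iota(b',w)$ for switches. A set $R$ of inertia rules is *proper* if

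- it omits $\iota(Relay,0)$,
- it contains at most one of $\iota(Left,0)$ and $\iota(Right,0)$, and
- it contains at most one rule of each pair $\iota(b,w),\iota(b',w)$.

**Lemma 4.** *For proper $R$, the answer sets of $\Pi_W-R$ correspond to the choices of a mode and of its active tracks that satisfy these conditions.*

1. *The mode is objection or audit if $\iota(Right,0)\in R$. It is plain or idle if $\iota(Left,0)\in R$. Otherwise it is plain or objection.*
2. *If $f$ is a fluent of a switch enabled at $w$ and $\iota(f,w)\in R$, then $f$ is false at $w$.*
3. *In objection mode $Y$ is honest, and in audit mode the monitor never rejects.*

*Exactly one fluent of each enabled switch is false. The answer set determined by a choice does not depend on $R$.*

## 5 Lower Bounds for Finite Groundings

In this section, $\varphi$ is the query $Flag$ **after** $0$. Every description comes from Theorem 2, and so has two actions and one defeasible constraint. The results hold in each of the three languages.

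### 5.1 Rows

Our two main tiling systems share components $r,s,x,z\in\{0,1\}$ and a *carry* $c\in\{-1,0,1\}$. We require $z=x$ in every tile with $s=1$. In the following conditions, primes refer to the deeper node.

- $I$: $r=s=1$ and $x=0$.
- $U$: $s$ and $s'$ are not both $1$, and $r=1$ implies $x'=0$.
- $V$: $s=s'$ and $x\equiv x'+c'\pmod 2$.
- $H$: if $s'=0$, then $c'=\lfloor(x+c)/2\rfloor$ and $z'=\max(z,x')$.

A *row* is a path of $B$ nodes starting at a depth divisible by $B$. Its *index* is the number whose binary digits, least significant first, are the bits $x$ along it.

**Lemma 5.** *Under these conditions:*

1. *$s=1$ exactly at the depths divisible by $B$.*
2. *Rows starting at the root have index $0$.*
3. *A row that starts with carry $c$ and follows a row of index $j$ has index $j-c \bmod N$.*
4. *A row ends with $z=0$ exactly when its index is $0$.*

*Conversely, on any tree, every choice of carries at the depths divisible by $B$ extends to a labelling satisfying the conditions.*

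### 5.2 Scopes of arbitrary shape

Counting rows modulo $N$ shows that a well-chosen scope cannot always stay small.

**Theorem 3.** *For each $n\ge1$ there is a description of size $O(n)$ for which $\varphi$ fails, and a finite scope refutes $\varphi$ if and only if it contains every $0w$ with $|w|\le B(N+1)$. Every such scope has more than $\exp_4(n)$ situations.*

### 5.3 Scopes of uniform depth

Theorem 3 forces triply exponential depth. To gain another exponential, we let the distance to the horizon play the role of time in a computation.

Consider a cellular automaton on the ring $\mathbb Z_N$. Its alphabet $\Gamma$ contains distinct symbols $\triangleright$, $\square$ and $acc$. Its rule $\lambda:\Gamma^3\to\Gamma$ satisfies $\lambda(\cdot,acc,\cdot)=acc$. The configuration $\gamma_0$ has $\triangleright$ at cell $0$ and $\square$ elsewhere, and

$$\gamma_{k+1}(j)=\lambda(\gamma_k(j-1),\gamma_k(j),\gamma_k(j+1)).$$

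Let $\tau\le\infty$ be the first time at which cell $0$ holds $acc$.

Add to the tiles of Section 5.1 two components, $e\in\{0,1\}$ and $y\in\Gamma^3\cup\Gamma\cup\{\bot\}$. Put $val(y)=\lambda(y)$ for a triple and $val(y)=y$ for a symbol. Impose these further conditions.

- $I$: $y\ne\bot$ and $val(y)=acc$.
- $F$: $y=\bot$.
- $H$, on an edge labelled $a$: $e'=a$. If $s'=0$, then $y'=y$. If $s'=1$, put $\delta=e+a-1$, and require $c'=-\delta$ together with one of the following:
  - (H1) $y$ is a triple $(\alpha_{-1},\alpha_0,\alpha_1)$, $y'\ne\bot$, and $val(y')=\alpha_\delta$;
  - (H2) $(y,z)$ is $(\triangleright,0)$ or $(\square,1)$, and $y'=\bot$.

Each row makes a claim about the cell given by its index. The rows below it justify that claim one time step earlier.

**Lemma 6.** *For the description obtained from this tiling system, $\varphi$ fails, and $W_d$ refutes $\varphi$ if and only if $d>B(\tau+1)$.*

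A computation on $N$ cells can take exponentially many steps in $N$. This gives our main lower bound.

**Theorem 4.** *For each $n\ge1$ there are a description of size $O(n)$ and a finite number $d_n>\exp_4(n)$ such that $\varphi$ fails, and $W_d$ refutes $\varphi$ exactly when $d>d_n$.*

Already for the parameter $n=2$, the threshold exceeds $2^{2^{64}}$.

### 5.4 Recognizing a sufficient depth

**Theorem 5.** *Given a description and a query, it is 3EXPSPACE-complete to decide whether some $W_d$ refutes the query. The same holds for deciding whether all sufficiently deep $W_d$ refute it. Hardness holds even for queries known to fail.*

The periodicity in Theorem 1 is the only restriction on the pattern of answers.

**Theorem 6.** *For every ultimately periodic set $J$ of positive integers, there is a description for which $\varphi$ fails, and $W_d$ refutes $\varphi$ exactly when $d\in J$. For $J=\emptyset$, one can ensure that no finite scope of any shape refutes $\varphi$.*

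## 6 Related Work

The languages and the proposal to ground them finitely are due to Zhang (2003a). Zhang (2003b) studies elimination sequences and splitting for PLPs. Rintanen (1998) classifies the complexity of several propositional prioritized default logics. We know of no earlier bounds on the grounding depth of prioritized action theories.

The closest positive results concern programs without priorities. Baselice, Bonatti and Criscuolo (2009) show that skeptical queries to finitely recursive programs can be answered from finite parts of the ground program. The unprioritized translation of $\mathcal{AT}^0$ is finitely recursive, and by splitting, any conclusion drawn from one of its finite groundings holds in the full program. The errors in Theorems 3, 4 and 6 therefore cannot occur for it at any depth.

Eiter and Šimkus (2010) prove that reasoning in their FDNC programs, which also describe trees of situations, is EXPTIME-complete. Eiter and Šimkus (2009) extend decidability to programs with backward rules. Gerlach, Carral and Hecher (2024) study finite groundings of unprioritized programs with function symbols.

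Our proofs adapt several known ideas:

- Measuring a long distance by a counter checked under another quantifier goes back to Stockmeyer (1974). See also Sistla, Vardi and Wolper (1987).
- Expressing a universal quantifier by an extremality condition is the saturation technique of Eiter and Gottlob (1995).
- Maximal admissible sets resemble the preferred interpretations of abstract dialectical frameworks, where Strass and Wallner (2015) obtain three quantifiers in a similar way.
- Running a computation backwards along a tree of uniform height underlies the PSPACE-hardness of emptiness for unary alternating automata (Holzer 1995; Jančar and Sawa 2007).
- Checking answer sets by local orderings is familiar from treewidth algorithms (Fichte and Hecher 2019).

The new ingredient is Theorem 2. It realizes all three quantifiers, together with a test for the horizon, using only the fixed priorities and one defeasible constraint.

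## 7 Conclusions

For $\mathcal{AT}^0$ without defeasible constraints, exponential grounding depth is enough. With a single defeasible constraint, the answers need not converge. When they do converge, the worst-case depth is $\exp_4(\Theta(n))$. For $\mathcal{AT}^1$ and $\mathcal{AT}^2$ it lies between $\exp_4(\Omega(n))$ and $\exp_4(O(n\log n))$. A correctness guarantee for finite grounding must therefore restrict the descriptions.

Our upper bounds concern finite groundings under the built-in priorities. They do not decide entailment in the infinite program, and they do not cover domain-dependent preferences.

## Appendix A: The Additional Rules of $\mathcal{AT}^1$ and $\mathcal{AT}^2$

In $\mathcal{AT}^1$, observations replace initial propositions. An observation at a specified situation $u$ gives the *observation rule*

$$L@u\leftarrow L_1@u,\dots,L_j@u,\ not\ L_{j+1}@u,\dots,not\ L_k@u.$$

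Each proposition $a$ **causes** $L$ **if** $L_1,\dots,L_j$ gives the *explanation rules*

$$
\begin{aligned}
Effect(L,wa)&\leftarrow L@wa,\ not\ L@w,\ not\ Caused(L,wa), &&\text{(A1)}\\
L_h@w&\leftarrow Effect(L,wa),\ not\ \overline{L_h}@w,\ not\ L'_1@w,\dots,not\ L'_l@w. &&\text{(A2)}
\end{aligned}
$$

Here $1\le h\le j$, and $L'_1,\dots,L'_l$ are the preconditions of the other propositions with action $a$ and effect $L$. For negative $L$, the displayed rule in Section 4.2.1 of Zhang (2003a) repeats the signs of the positive case. We use the dual form, as his Example 6 does.

The inertia rules now also include the *backward inertia rules*

$$L@w\leftarrow L@wa,\ not\ \overline L@w,\ not\ Caused(L,wa),\ not\ Effect(L,wa).\qquad\text{(A3)}$$

The order is: explanation $<$ causal $<$ inertia $<$ observation.

In $\mathcal{AT}^2$, the condition $not\ Ab(a,w)$ is added to the rules with head $Effect(L,wa)$, and $not\ AbEffect(L,wa)$ is added to (A3). The rules $\neg Ab(a,w)\leftarrow not\ Ab(a,w)$ and $L@w\leftarrow AbEffect(L,w)$ are included. Abnormality propositions give rules deriving $Ab(a,w)$ from literals at $w$ and $wa$, and $AbEffect(L,wa)$ from $Ab(a,w)$ and literals at $w$. Effect rules are also preferred to causal rules.

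## Appendix B: Proofs

We use the splitting sequence theorem (Lifschitz and Turner 1994) in the following form. Partition the literals into a sequence of blocks, each closed under complement. Suppose the body of every rule mentions only the block of its head and earlier blocks. Then the consistent answer sets are obtained by choosing, block after block, a consistent answer set of the rules for that block, with the earlier literals evaluated.

We also use two elementary observations.

**(O1)** If $S$ defeats all rules of $E$, then $(\Pi-E)^S=\Pi^S$. So $S$ is an answer set of $\Pi-E$ exactly when it is one of $\Pi$.

**(O2)** If $\Pi$ has a consistent answer set, then its $not$-free rules are consistent, so no subprogram has an inconsistent answer set. If $\Pi$ has no consistent answer set, then neither has any reduct. Indeed, either the $not$-free rules, which are never deleted, are inconsistent, or $\Pi$ has no answer set and (O1) excludes every step.

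### Proof of Lemma 1

Part 1 follows from (O1) and (O2).

For part 2, let $R$ be admissible and let $E\subseteq K_t-R$ be non-empty. By (O1), $E$ is removable from $\Pi_W-R$ exactly when $R\cup E$ is admissible. Condition (a) holds precisely for subsets of $K_t$. Condition (b) says that, for each $j$ with $E\not\subseteq K_j$, no subset of $K_j$ is removable.

Given $R_1,\dots,R_t$, delete $R_1$, then $R_2-R_1$, and so on, skipping empty sets. Maximality of $R_{j-1}$ gives (b) at stage $j$. Maximality of $R_t$ excludes a further step.

Conversely, take a finite sequence of steps ending in a reduct. The cumulative sets of deleted rules are admissible. At the end no subset of $K_t$ is removable, since one lying in the least possible layer would satisfy (b). Let $R_j$ be the last cumulative set contained in $K_j$. Either it is the final set, or the next step deletes a rule outside $K_j$. In both cases no subset of $K_j$ is removable at that point, so $R_j$ is maximal.

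For part 3, let $\Pi'$ be the remaining program. By (O1), $S$ is an answer set of $\Pi'$, and it defeats no rule of $\Pi'$. Any answer set $S'$ satisfies $\Pi'^{S'}\subseteq\Pi'^S$, and hence $S'\subseteq S$. So $S'$ defeats no rule either, and $S'=S$. ∎

### Proof of Proposition 1

By (O2), we need only consider scopes for which $\Pi_W$ has a consistent answer set. A *state* is a consistent set of fluent expressions. By splitting, an answer set of $\Pi_W$ amounts to an assignment of states to situations, subject to a condition at the root and a fixed successor relation for each action. The same holds for subprograms, with conditions depending on the situation.

We claim that $\mathcal P_W$ and $\Pi_W$ have the same answer sets. Only inertia rules contain $not$. For an answer set $S$ of $\Pi_W$, let $R(S)$ be the set of rules it defeats. By Lemma 1, $R(S)$ is maximal admissible, and $S$ is the only answer set of the reduct $\Pi_W-R(S)$.

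Conversely, let $\Pi_W-R$ be a reduct. The answer sets at the successive stages of its elimination sequence form a decreasing family of non-empty closed sets in the compact space of state assignments. So some answer set $S$ of $\Pi_W$ defeats all of $R$. If $R(S)-R$ were non-empty, it would be removable by Lemma 1(3). Hence $R=R(S)$, which proves the claim.

Let $G_0$ contain all $3^n$ states. Let $G_{k+1}$ contain the states having a successor in $G_k$ under every action. This sequence decreases, and it equals its limit $G$ from $k=3^n$ on.

The scope $W_d$ refutes $L$ **after** $w$ exactly when there is a path $s_0,\dots,s_{|w|}$ along $w$ from an initial state, with $s_k\in G_{d-k}$ for all $k$ and $L\notin s_{|w|}$. The query fails exactly when such a path exists within $G$. For $d\ge|w|+3^n$ these conditions coincide. ∎

### Proof of Theorem 1

We use nondeterministic automata on finite trees, where the symbol at a node specifies which children are present. Intersection multiplies the numbers of states, projection preserves the number, and complementation costs one exponential.

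Every ground rule mentions one situation, or a situation and one of its children. Attach each rule to its deepest situation and each literal to its own. Sets $R$ of rules and $S$ of literals then become labellings of $W$ with $O(n)$ bits per node. An automaton can locate the situations named in the observations and the query by tracking their $O(n)$ prefixes.

Let $Ans(R,S)$ say that $S$ is a consistent answer set of $\Pi_W-R$. We show that it has an automaton with $2^{O(\ell)}$ states. For $\mathcal{AT}^0$, the state records the literals at a node, and splitting makes the test local.

For the other languages we use a different test. A finite consistent $S$ is an answer set exactly when it is closed under $(\Pi_W-R)^S$ and has a linear order in which each literal is the head of a rule of that program whose body precedes it. The state records the literals at a node, their order, and which of them are justified through the edge to the parent. For each edge, the transition guesses an order of the literals at both ends that extends the two recorded orders. It then checks closure and justification.

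Two linear orders that agree on their common elements have a common extension. So the guessed orders combine, edge by edge, into an order of $S$. This automaton has $2^{O(n\log n)}$ states.

Whether $S$ leaves some rule of $R$ undefeated can be tested with $2^{O(n)}$ states. Hence

$$Adm(R)\equiv\exists S\,Ans(R,S)\ \wedge\ \neg\exists S\,\big(Ans(R,S)\wedge S\text{ leaves a rule of }R\text{ undefeated}\big)$$

has an automaton with $\exp_2(O(\ell))$ states. In turn,

$$Max_j(R)\equiv R\subseteq K_j\ \wedge\ Adm(R)\ \wedge\ \neg\exists R'\,\big(R\subsetneq R'\subseteq K_j\wedge Adm(R')\big)$$

has one with $\exp_3(O(\ell))$ states.

By Lemma 1(2) and (O2), a finite $W$ refutes $L$ **after** $w$ exactly when $w\in W$ and

$$\exists R_1\subseteq\dots\subseteq R_t\ \exists S\ \Big(\bigwedge_j Max_j(R_j)\wedge Ans(R_t,S)\wedge L@w\notin S\Big).$$

One further flag determines whether the layer $K_3$ is present. So the refuting finite scopes are accepted by an automaton with $M=\exp_3(O(\ell))$ states. It can be constructed in time $\exp_3(O(\ell))$.

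If this automaton accepts a tree, then cutting between repeated states on a branch yields an accepted tree of height at most $M$. The branching degree is at most $n$, which gives part 1.

Let $\Theta_d$ be the set of states from which the complete tree of height $d$ is accepted. Then $\Theta_{d+1}$ is a fixed function of $\Theta_d$, and $\Theta_d$ determines whether $d\in J$. There are at most $2^M$ such sets, which gives part 2.

For part 3, compute $\Theta_d$ successively for $d\le2^{M+1}$, reusing space. The set $J$ is non-empty if and only if it meets this range. It is cofinite if and only if it contains every $d$ with $2^M\le d\le2^{M+1}$. ∎

### Proof of Lemma 2

Let $\kappa$ be the concatenation of the $m$-bit representations of $0,1,\dots,2^m-1$, least significant bit first. It has length $B$, and only its last block consists of ones. A prediction formed from $\kappa$ at position $q$ equals $\kappa_{q+m}$ whenever $q+m<B$.

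Suppose $X$ is a tiling and $Y$ is honest. Step 1 never rejects, so we may assume that $w_p$ exists. If $\beta$ and $\kappa$ agree wherever both are defined, take $Z=0$. Step 2 then tests $U$ only at distances below $B$, and $V$ only at distance $B$, so it never rejects.

Otherwise let $i<B$ be the first position of disagreement. Up to and including $w_{p+i}$, step 2 tests only $U$, at distances below $B$, and these tests succeed. If $i<m$, step 3 stops the monitor at $w_{p+i}$. If $i\ge m$, let $Z$ mark only $w_{p+i-m}$. The prediction is $\kappa_i$, so step 4 stops the monitor at $w_{p+i}$.

Now suppose $X$ is not a tiling. Direct the $Y$-path through a violation, and set all $gap$ and $start$ bits to $0$ except as follows.

- For a violation of $F$ at $w$, put $gap(w)=1$ and point $dir(w)$ to a missing child.
- For a violation of $U$ or $V$ at $(w,wu)$, put $start(w)=1$ and write $\kappa$ along the path from $w$.

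This $Y$ is honest. Whatever $Z$ is, the monitor cannot stop before testing the violation, so it rejects. ∎

### Proof of Lemma 3

No rule derives $Ab$ or $AbEffect$. Call a rule *forward* unless it has one of the forms (A1)–(A3). Let $S$ be a consistent answer set of a subprogram $\Pi'$ or of its forward part. Let $M$ be the least set closed under the forward rules of $\Pi'^S$. In both cases $M\subseteq S$, and it suffices to show that $M$ is closed under all of $\Pi'^S$.

If $L@wa\in M$, then one of $L@w$, $Caused(L,wa)$ and $Effect(L,wa)$ lies in $M$. A rule (A1) or (A3) that is not defeated by $S$ has one of these three as its head, and the other two lie outside $S$. So its head is in $M$ whenever its positive body is.

For (A2), each pair of an action and an effect has only one effect proposition. Thus $Effect(L,wa)\in M$ implies that all preconditions of that proposition hold at $w$ in $M$. ∎

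### Proof of Lemma 4

By Lemma 3 it suffices to treat $\mathcal{AT}^0$. In $\mathcal{AT}^2$ the answer sets merely acquire all literals $\neg Ab(a,w)$.

Split the program by situations. Within a situation, use this order: the registers; $Left$, $Right$ and $Relay$ together; $Flag$; the gates independent of switches; the switches; the other gates. Gates are taken in circuit order.

If the $not$-free rules derive exactly one of $f$ and $\neg f$, the inertia rules for $f$ have no influence, since one is defeated and the other is redundant. Inductively, this applies to the registers, the gates, the disabled switches, and the four mode fluents outside situation $0$. Two cases remain.

*An enabled switch.* It was disabled at the parent, where $b$ and $b'$ both held. Its rules amount to

$$\neg b\leftarrow b',\qquad \neg b'\leftarrow b,\qquad b\leftarrow not\ \neg b,\qquad b'\leftarrow not\ \neg b'.$$

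The answer sets are $\{b,\neg b'\}$ and $\{\neg b,b'\}$. Deleting the inertia rule for one fluent leaves only the answer set in which that fluent is false.

*The mode.* At $\epsilon$, the literals $Left$, $Right$, $Relay$ and $\neg Flag$ hold. At $0$, the defeasible constraint and $\iota(Relay,0)$ give a choice between $Relay$ and $\neg Relay$.

With $Relay$, the pair $Left,Right$ behaves as an enabled switch, which gives the plain and objection modes. With $\neg Relay$, each of $Left$ and $Right$ holds if its inertia rule is present, and is unknown otherwise. If both hold, then both $Flag$ and $\neg Flag$ are derived, so this choice is discarded. If just one holds, we get the audit or the idle mode. In every surviving case $Relay$ and $Flag$ have definite values, so the circuit's inputs are defined.

Finally, a choice is consistent exactly when $Fail$ is false throughout $W$, which is condition 3. Plain choices are always consistent, so (O2) excludes an inconsistent answer set. ∎

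### Proof of Theorem 2

The size and time bounds follow from Section 4.3. Write $\Pi=\Pi_W$.

By Lemma 4, the answer sets of $\Pi$ are the plain ones $S_X$ and the objections $S_{X,Y}$ with $Y$ honest. Let $R_X$ and $R_Y$ be the control rules defeated by the switch settings of the respective tracks. Then:

- the control rules defeated by $S_X$ are $R_X\cup\{\iota(Left,0)\}$;
- those defeated by $S_{X,Y}$ are $R_X\cup R_Y\cup\{\iota(Right,0)\}$.

By Lemma 1(1), an admissible set of inertia rules is defeated by one of these answer sets. It is therefore proper. It cannot contain $\iota(Left,0)$, because Lemma 4 would then provide an idle answer set, which does not defeat that rule.

**Claim.** *The tree $T$ has a tiling if and only if there is a maximal admissible set $R$ of inertia rules such that some answer set of $\Pi-R$ omits $Flag@0$.*

Let $X$ be a tiling. Let $R$ consist of $R_X$ and all non-control inertia rules defeated by every answer set of $\Pi-R_X$. By Lemma 4, the answer sets of both $\Pi-R_X$ and $\Pi-R$ are $S_X$ and the $S_{X,Y}$ with $Y$ honest. So $R$ is admissible, and $S_X$ omits $Flag@0$.

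To see that $R$ is maximal, let $R'\supseteq R$ be an admissible set of inertia rules. By Lemma 1(1), all answer sets of $\Pi-R'$ are among those just listed.

Suppose $\iota(Right,0)\in R'$. Then $\Pi-R'$ has an answer set $S_{X,Y}$ with $Y$ honest, and the control rules of $R'$ lie in $R_X\cup R_Y\cup\{\iota(Right,0)\}$. Lemma 2 supplies a $Z$ on which the monitor never rejects. By Lemma 4, the audit with tracks $X,Y,Z$ is an answer set of $\Pi-R'$. It does not defeat $\iota(Right,0)$, contradicting admissibility.

Thus $R'$ contains neither $\iota(Left,0)$ nor $\iota(Right,0)$, and $S_X$ is an answer set of $\Pi-R'$. Since $S_X$ defeats $R'$, the control rules of $R'$ are exactly $R_X$. Hence $\Pi-R'$ has the same answer sets as $\Pi-R_X$, and the definition of $R$ gives $R'=R$.

Conversely, let $R$ be as in the claim. The answer set omitting $Flag@0$ is some $S_X$, so the control rules of $R$ lie in $R_X$. Suppose $X$ is not a tiling. Lemma 2 supplies an honest $Y$ for which the monitor rejects on every $Z$. Put

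$$R'=R\cup R_X\cup R_Y\cup\{\iota(Right,0)\}.$$

This set is proper, and by Lemma 4 the only answer set of $\Pi-R'$ is $S_{X,Y}$. By the same lemma, $S_{X,Y}$ is an answer set of $\Pi-R$, so it defeats $R$. It also defeats the added rules. Thus $R'$ is admissible and strictly larger than $R$, a contradiction. This proves the claim.

For $\mathcal{AT}^0$, the theorem now follows from Lemma 1(2).

For $\mathcal{AT}^1$ and $\mathcal{AT}^2$, the observation rules are facts. So $R_1=\emptyset$, and the candidates for $R_2$ are the maximal admissible sets of inertia rules. Every answer set of $\Pi-R_3$ is one of $\Pi-R_2$. Hence a finite refuting scope yields a tiling.

In the other direction, take $R_2$ and an answer set $S$ of $\Pi-R_2$ from the claim. Let $R_3\supseteq R_2$ consist of all rules of $K_3$ defeated by $S$. These include all forward rules defeated by $S$. By Lemmas 3 and 1(3), $S$ is the only answer set of $\Pi-R_3$. So $R_3$ is admissible, and it is maximal by Lemma 1(1). By Lemma 1(2), $S$ is an answer set of $\mathcal P_W$. ∎

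### Proof of Lemma 5

Conditions $I$ and $U$ give $s=x=0$ at depths $1,\dots,B-1$. Condition $V$ repeats the pattern of $s$ with period $B$. This proves parts 1 and 2.

Let a row have bits $x'_k$ and carries $c'_k$, and let the preceding row have bits $x_k$. Put $c'_B=\lfloor(x'_{B-1}+c'_{B-1})/2\rfloor$. Conditions $V$ and $H$ give

$$x'_k+c'_k=x_k+2c'_{k+1}\qquad(0\le k<B).$$

Multiplying by $2^k$ and summing proves part 3. Part 4 holds because $z$ is the running maximum of $x$ within a row.

For the converse, put $r=1$ only at the root, set $s$ as in part 1, and put $x=0$ at depths below $B$. Then $H$ and $V$ determine the remaining values from the top down. ∎

### Proof of Theorem 3

Add a component $y\in\{0,1,2\}$ to the tiles of Section 5.1. Require $y=0$ at the root and $y=2$ at boundary nodes. On an edge with $s'=0$, require $y'=y$. On an edge with $s'=1$, require $c'=-1$ and

$$y'=\begin{cases}2&\text{if }y=2\text{ or }(y,z)=(1,0),\\ 1&\text{otherwise.}\end{cases}$$

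By Lemma 5, all conditions other than $F$ can be met on every tree, and a row starting at depth $kB$ has index $k\bmod N$. Hence $y=2$ exactly at depths at least $B(N+1)$.

A tree therefore has a tiling exactly when it has no boundary node of smaller depth. This means that it contains all strings of length at most $B(N+1)$, and there are more than $2^N\ge\exp_4(n)$ of them. The tiling system does not depend on $n$, so Theorem 2 gives size $O(n)$ and the stated properties. ∎

### Proof of Lemma 6

The infinite complete tree has a tiling with $y=(acc,acc,acc)$ everywhere. So $\varphi$ fails by Theorem 2.

For $d\ge1$, the tree corresponding to $W_d$ is complete of height $d-1$. Put $h=\lfloor(d-1)/B\rfloor$. We show that this tree has a tiling exactly when $h\ge1$ and $\gamma_{h-1}(0)=acc$.

For $|u|=B$, let $\delta(u)$ be the sum of the last two letters of $u$, minus $1$. On nodes whose depth is divisible by $B$, define $j(\epsilon)=0$ and $j(vu)=j(v)+\delta(u)\bmod N$. By Lemma 5, in any tiling every row starting at $v$ has index $j(v)$.

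Suppose a tiling exists. On any branch, let $y_k$ be the value of $y$ at depth $kB$. The leaf forces $y_h=\bot$, and $I$ then forces $h\ge1$. Conditions (H1) and (H2) exclude $y_k=\bot$ for $k<h$. Consequently (H2) applies on entering depth $hB$, and (H1) applies at the earlier positive multiples of $B$.

We prove by downward induction on $k$ that

$$val(y(v))=\gamma_{h-1-k}(j(v))\qquad(|v|=kB,\ k\le h-1).$$

For $k=h-1$, this is (H2) together with Lemma 5(4). For smaller $k$, let $y(v)=(\alpha_{-1},\alpha_0,\alpha_1)$. Every $\delta\in\{-1,0,1\}$ equals $\delta(u)$ for some $u$. So (H1) and the induction hypothesis give $\alpha_\delta=\gamma_{h-2-k}(j(v)+\delta)$, and applying $\lambda$ completes the step. At the root we obtain $\gamma_{h-1}(0)=acc$.

Conversely, suppose $h\ge1$ and $\gamma_{h-1}(0)=acc$. At a node $v$ of depth $kB$, put

$$y(v)=\begin{cases}\big(\gamma_{h-2-k}(j(v)+\delta)\big)_{\delta=-1,0,1}&\text{if }k\le h-2,\\ \gamma_0(j(v))&\text{if }k=h-1,\\ \bot&\text{if }k=h.\end{cases}$$

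Extend $y$ downwards, and choose $e$ and the initial carries, as $H$ prescribes. Lemma 5 supplies the remaining components of a tiling.

Since $acc$ persists, the condition on $h$ is equivalent to $h\ge\tau+1$, that is, to $d>B(\tau+1)$. Now apply Theorem 2. ∎

### Proof of Theorem 4

A deterministic Turing machine on a circular tape is a cellular automaton whose symbols record a tape symbol and, under the head, the state. Let $\triangleright$ denote the initial state over a blank. Represent acceptance at cell $0$ by the permanent symbol $acc$.

Use a fixed machine that marks cell $0$ and treats the other $N-1$ cells as a binary counter, with blanks as zeros. It increments the counter repeatedly, and accepts when the carry runs round to cell $0$. Then $2^{N-1}\le\tau<\infty$. Lemma 6 applies with

$$d_n=B(\tau+1)>2^N\ge\exp_4(n).$$

The tiling system is fixed, so the description has size $O(n)$. ∎

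### Proof of Theorem 5

Membership is Theorem 1(3).

For hardness, take a deterministic machine that decides a language in space $\exp_3(p(|u|))$ on input $u$, where $p$ is a polynomial. Given $u$, build a machine that marks cell $0$, writes $u$, and runs the given machine. It returns to accept at cell $0$ if and only if $u$ is accepted. With $n=p(|u|)+|u|+1$, its head never runs round the ring.

The tiling system of Section 5.3 and its description are constructed in polynomial time. By Lemma 6, $\varphi$ fails. If $u$ is accepted, all sufficiently deep $W_d$ refute $\varphi$. Otherwise none does. ∎

### Proof of Theorem 6

Take a complete deterministic automaton over one letter that accepts the lengths $d-1$ with $d\in J$. Use its states as tiles, its initial state for $I$, and its final states for $F$. Let $H$ follow its transition on both children, and put $U=V=\Sigma^2$.

The infinite complete tree has a tiling. The complete tree of height $d-1$ has one exactly when $d\in J$. For $J=\emptyset$, take $F=\emptyset$. Every finite tree has a boundary node, so no finite tree then has a tiling. Apply Theorem 2. ∎

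## References

Baselice, S., Bonatti, P. A. and Criscuolo, G. 2009. On finitely recursive programs. *Theory and Practice of Logic Programming* 9. arXiv:0901.2850.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Eiter, T. and Šimkus, M. 2009. Bidirectional answer set programs with function symbols. In *Proceedings of IJCAI*.

Eiter, T. and Šimkus, M. 2010. FDNC: decidable nonmonotonic disjunctive logic programs with function symbols. *ACM Transactions on Computational Logic* 11.

Fichte, J. K. and Hecher, M. 2019. Treewidth and counting projected answer sets. In *Proceedings of LPNMR*.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

Gerlach, L., Carral, D. and Hecher, M. 2024. Finite groundings for ASP with functions: a journey through consistency. arXiv:2405.15794.

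Holzer, M. 1995. On emptiness and counting for alternating finite automata. In *Developments in Language Theory II*.

Jančar, P. and Sawa, Z. 2007. A note on emptiness for alternating finite automata with a one-letter alphabet. *Information Processing Letters* 104.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of ICLP*.

Rintanen, J. 1998. Complexity of prioritized default logics. *Journal of Artificial Intelligence Research* 9, 423–461.

Sistla, A. P., Vardi, M. Y. and Wolper, P. 1987. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.

Strass, H. and Wallner, J. P. 2015. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. *Artificial Intelligence* 226.

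Zhang, Y. 2003a. Handling defeasibilities in action domains. *Theory and Practice of Logic Programming* 3. arXiv:cs/0206003.

Zhang, Y. 2003b. Two results for prioritized logic programming. *Theory and Practice of Logic Programming* 3. arXiv:cs/0203007.

Zhang, Y. and Foo, N. Y. 1997. Answer sets for prioritized logic programs. In *Proceedings of ILPS*.
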